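# The Optimal Margin for Private Optimization with Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private solver that may never violate a constraint has to leave a margin: it can compete only with solutions that satisfy the constraints with room to spare. We determine the optimal margin up to an absolute constant. Consider a linear program with $n$ variables and $m$ constraints, $n\le m\le 2^n$, in which one record can move every right-hand side by $\Delta$. For $\epsilon\le 1$ and $\delta\le\epsilon^2/100$, the optimal worst-case margin has order

$$\frac{\Delta}{\epsilon}\left(\ln\frac1\delta+\min\left\{n,\ \sqrt{n\,\ln\Big(e+\frac mn\Big)\ln\frac1\delta}\right\}\right).$$

No condition number, width or norm bound enters. The same rate is optimal when the constraint matrix is also private and its rows have bounded Euclidean sensitivity, and the mechanism extends to nonlinear convex constraints. It releases a uniformly random point of a smoothed and randomly tightened feasible region. Its privacy follows from the Brunn–Minkowski inequality.

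## 1 Introduction

The constraints of an optimization problem often summarize personal data, and a published solution can reveal that data. Differential privacy (Dwork et al., 2006) limits this disclosure through randomness. Randomness is hard to tolerate, however, when the constraints are capacities, budgets or safety limits.

Muñoz Medina, Syed, Vassilvitskii and Vitercik (2021) showed that privacy and certain feasibility are compatible. To maximize $g(x)$ subject to $Ax\le b(D)$, they privately release a smaller vector $\bar b\le b(D)$ and solve the resulting program. The amount subtracted is proportional to the $\ell_1$-sensitivity of $b$. They proved this nearly optimal on a family of programs with diagonal $A$, and they proposed the case of a private matrix as a next step.

For a diagonal matrix, releasing the solution amounts to releasing $b$. Most programs are different. Suppose a grid operator must set the output of $n$ generators so that no line is overloaded under any of a long list of outages. There is one constraint for each line and outage, so $m$ is far larger than $n$, and a single household's demand shifts all of them slightly. Any private release of the constraint vector can then require error polynomial in $m$. Yet the operator publishes only $n$ numbers. This leads to the question that we answer:

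*By how much must hard constraints be tightened if only the solution has to be private?*

### 1.1 Results overview

Let $A\in\mathbb R^{m\times n}$ be public, and suppose that $\|b(D)-b(D')\|_\infty\le\Delta$ for neighboring databases. A mechanism has *margin* $t$ if two things hold with probability 1. First, any point that it outputs satisfies $Ax\le b(D)$. Second, it outputs a point of value at least

$$\mathrm{OPT}_t(D)=\max\{g(x):Ax\le b(D)-t\mathbf 1\}$$

whenever this tightened program is feasible. Otherwise it may output a failure symbol $\bot$. If some point is known to be feasible for all databases, that point can replace $\bot$.

Throughout, $0<\epsilon\le1$ and $0<\delta\le 1/e$. We write $\ell=\ln(1/\delta)$ and

$$\tau_0=\frac\Delta\epsilon\left(\ell+\min\left\{n,\ \sqrt{n\,\ell\,\ln(e+m/n)}\right\}\right).$$

All hidden constants are absolute.

**Theorem 1.1 (Simplified upper bound).** *Let $2\le n\le m\le2^n$. Let $g:\mathbb R^n\to\mathbb R$ be concave, and suppose that it attains its maximum on every nonempty set $\{x:Ax\le b\}$. There is an $(\epsilon,\delta)$-differentially private mechanism with margin $O(\tau_0)$.*

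No mechanism does better in general.

**Theorem 1.2 (Simplified lower bound).** *For all $2\le n\le m$ and $\delta\le\epsilon^2/100$, there is a linear program with $n$ variables, $m$ constraints and sensitivity $\Delta$ for which every $(\epsilon,\delta)$-differentially private mechanism needs margin $\Omega(\tau_0)$.*

The full statements are Theorem 3.7, Corollary 3.8 and Theorem 3.12. For comparison, the mechanism of Muñoz Medina et al. has margin $\frac{2\Delta_1}{\epsilon}\ln\big(\frac{m(e^\epsilon-1)}\delta+1\big)$, where the $\ell_1$-sensitivity $\Delta_1$ can be as large as $m\Delta$. Their mechanism remains preferable when each record affects only a few constraints.

**Private constraint matrices.** Suppose that every row of $(A,b)$ can move by $\Delta$ in Euclidean norm. We release a feasible point that is at least as good as every point that would stay feasible if each row moved by $O(\tau_0)$. This radius is optimal, and no bound on the norm of the solution is needed. If instead every entry can move by $\Delta$, then $\ln m$ replaces $\ln(e+m/n)$, which is optimal for $m\ge n^{1.01}$ (Example 3.9).

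**Query release.** Any $m$ queries whose answer vector lies in a known $n$-dimensional subspace can be answered with maximum error $O(\tau_0)$, with probability 1 (Example 3.10). The dependence on $m$ and $n$ is the same as in Spencer's (1985) discrepancy theorem.

**Computation.** Our main mechanism solves a few non-private convex programs and draws one sample from a log-concave density. It meets the benchmark up to an exponentially small rounding of the objective value. Removing this rounding, as Theorem 1.1 does, uses an additional step that takes exponential time. We have not optimized the constants.

### 1.2 Additional related research

**Private linear programming.** Hsu et al. (2014) introduced the low-sensitivity models studied here. Their solvers may violate constraints, by amounts that scale as $\sqrt{\Delta/\epsilon}$ and depend on a normalization of the program. Benvenuti et al. (2024, 2025) guarantee feasibility with a private matrix by perturbing every coefficient. Their noise is proportional to the summed sensitivity of the entries, which can be $mn\Delta$. Kaplan et al. (2024) and Ene et al. (2025) study a different model, in which each person contributes a whole constraint and some constraints must be dropped.

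**Bounded noise.** Dagan and Kur (2022) answer $m$ queries with error always $O(\Delta\sqrt{m\ell}/\epsilon)$ when $\ell\le m/\mathrm{polylog}(m)$, matching a lower bound of Steinke and Ullman (2016). Applied to $b$, their mechanism gives a margin of the same order. Ghazi et al. (2021) obtain this error in expectation for every $\delta$ and ask whether it can hold with probability 1. Example 3.10 shows that it can for all $\delta\ge e^{-m}$. Our noise uses Dagan and Kur's idea of a density that decays smoothly toward the ends of an interval.

**Private convex optimization.** The linear term $n$ in $\tau_0$ comes from the standard analysis of the exponential mechanism (McSherry and Talwar, 2007; Bassily et al., 2014). For a single Lipschitz objective, a regularized exponential mechanism achieves $\sqrt n$ (Gopi et al., 2022, 2023; Ganesh et al., 2022), and we take our regularizer from that work. For the maximum of several Lipschitz empirical risks in Euclidean space, Zhou and Bassily (2024) obtain $\sqrt n$ up to logarithmic factors. One would also expect a private cutting-plane method, in the spirit of Roth and Roughgarden (2010), to give $\sqrt n$ for private right-hand sides. It would pay a full factor $\ln m$ and a further factor that depends on the conditioning of the program.

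**Proof techniques.** We use the log-sum-exp smoothing of Nesterov (2005). Uniform sampling from a randomly scaled convex body appears in Hardt and Talwar (2010). Our volume argument resembles the derivations of concentration inequalities by Maurey (1991) and Bobkov and Ledoux (2000). A related fact is that truncating a Gaussian mechanism does not weaken its Rényi privacy (Hu et al., 2024). Our choice of an objective level adapts interior-point techniques (Beimel et al., 2013; Kaplan et al., 2020). The lower bound uses the composed fingerprinting instance of Bun et al. (2014), whose dependence on $\delta$ was sharpened by Lyu and Talwar (2024). We analyze it directly, using group privacy as in Steinke and Ullman (2016) and the averaging idea of Bhaskara et al. (2012).

## 2 Differential privacy definition

A database is a finite subset of a domain $\mathcal X$. Two databases are *neighbors* if one is obtained from the other by adding a record. Random variables $X$ and $X'$ are *$(\epsilon,\delta)$-close* if

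$$\Pr[X\in V]\le e^\epsilon\Pr[X'\in V]+\delta$$

for every measurable $V$, and likewise with $X$ and $X'$ exchanged. A mechanism is *$(\epsilon,\delta)$-differentially private* (DP) if its outputs on neighbors are $(\epsilon,\delta)$-close. We use three standard facts (see Dwork and Roth, 2014).

- **(P1)** Fix neighbors $D,D'$. Suppose a first step has $(\epsilon_1,\delta_1)$-close outputs. Suppose a second step has $(\epsilon_2,\delta_2)$-close outputs for each value that the first can return on $D$ or $D'$. Then the combined outputs are $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-close.
- **(P2)** Changing each of two $(\epsilon,\delta)$-close distributions by at most $\alpha$ in total variation increases $\delta$ by at most $(1+e^\epsilon)\alpha\le4\alpha$.
- **(P3)** For a score $u$ of sensitivity $s$, the exponential mechanism samples with density proportional to $e^{\epsilon u/(2s)}$ and is $(\epsilon,0)$-DP. Among $N$ candidates, it comes within $2s(\ell+\ln N)/\epsilon$ of the best score with probability at least $1-\delta$.

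Dividing $\epsilon$ and $\delta$ by constants changes our bounds only by constant factors. It therefore suffices to construct $(O(\epsilon),O(\delta))$-DP mechanisms.

## 3 Multi-dimensional optimization

We consider the general problem

$$\max\{g(x):\ x\in K,\ f_i(x;D)\le0\text{ for all }i\in[m]\}.\tag{1}$$

The set $K\subset\mathbb R^n$ is public, compact and convex. The objective $g:K\to[-\infty,\infty]$ is public, and its superlevel sets are closed and convex. Each $f_i(\cdot;D)$ is continuous and convex on $K$.

A point $x\in K$ has *slack $t$* if $f_i(x;D)\le-t$ for every $i$. A mechanism has margin $t$ if, with probability 1, it outputs a feasible point that is at least as good as every point with slack $t$. It may output $\bot$ when there is no point with slack $t$.

We restrict only how the constraints change between neighbors. The constraints themselves may be arbitrarily large and steep.

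**Assumption 3.1.** There are a public seminorm $\|\cdot\|$ and a public continuous function $\omega:K\to[0,R]$ such that the following hold for all $x,y\in K$.

1. For all $\lambda\in[0,1]$,
$$\omega(\lambda x+(1-\lambda)y)\le\lambda\omega(x)+(1-\lambda)\omega(y)-\tfrac12\lambda(1-\lambda)\|x-y\|^2.$$
2. For all neighbors $D,D'$, each difference $h_i=f_i(\cdot;D')-f_i(\cdot;D)$ satisfies $|h_i(x)|\le\Delta$ and $|h_i(x)-h_i(y)|\le\Delta\|x-y\|$.

When only the right-hand side is private, each $h_i$ is constant. We then take the zero seminorm, $\omega=0$ and $R=0$. In general, let

$$\Lambda=R+\ln(e+m/n),\qquad \tau=\frac\Delta\epsilon\left(\ell+\min\{n,\sqrt{n\Lambda\ell}\}\right).$$

In all algorithms and proofs, we divide the constraints by $\Delta$ and assume that $\Delta=1$.

The core of our approach is a sampler that ignores the objective and finds a feasible point. Its parameters are

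$$C_1=21000,\qquad r=\frac{(C_1+3)\ell}\epsilon,\qquad\kappa=\min\left\{1,\sqrt{\frac{\ell}{n\Lambda}}\right\},\qquad T=\frac r\kappa,\qquad\beta=\frac\Lambda T.$$

Fix a partition of $[m]$ into $J=\min\{m,n\}$ nonempty groups $G_j$, each of size at most $\lceil m/n\rceil$. We merge each group into the convex function

$$F_j(x)=\frac1\beta\left(\ln\sum_{i\in G_j}e^{\beta f_i(x;D)}+\omega(x)\right).$$

Since $\ln|G_j|+R\le\Lambda$,

$$\max_{i\in G_j}f_i(x;D)\ \le\ F_j(x)\ \le\ \max_{i\in G_j}f_i(x;D)+T.\tag{2}$$

The merged constraints receive random thresholds, drawn from the density in the next lemma. Its proof is in Appendix A.

**Lemma 3.2.** *There is a data-independent density $\rho$, supported on $[-6T,0]^J$, such that $\eta\sim\rho$ satisfies the following with probability at least $1-2\delta$:*

$$\rho(\eta)^{r+1}\le e^{C_1\ell}\,\rho(\eta-rv)\,\rho(\eta+v)^r\qquad\text{for all }v\in[-1,1]^J.\tag{3}$$

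The *sampler* draws $\eta\sim\rho$ and outputs a uniformly random point of

$$P(\eta)=\{x\in K:F_j(x)\le\eta_j\text{ for all }j\in[J]\}.$$

It does not release $\eta$. Volumes are taken in the affine hull of $K$. If $K$ is a single point, the sampler returns that point. We first show that the sampler is private.

**Theorem 3.3.** *Suppose Assumption 3.1 holds. Let $D$ and $D'$ be neighbors, each of which admits a point with slack $8T$. Then the sampler returns a feasible point on each of them, and its two outputs are $(\epsilon,3\delta)$-close.*

*Proof.* Let $x^\circ$ have slack $8T$ on $D$. By (2),

$$F(x^\circ)\le-7T\mathbf 1\le\eta-T\mathbf 1\qquad\text{for every }\eta\in[-6T,0]^J.\tag{4}$$

Thus $P(\eta)$ has positive volume. Its points are feasible by (2), because $\eta\le0$. The same holds for $D'$.

For privacy, we compare the two inputs with an artificial third input, obtained by moving $r$ steps from $D$ in the direction opposite to $D'$. Let $F'$ be the vector of merged constraints for $D'$, and set

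$$u=F'-F,\qquad\tilde F=F-ru,\qquad\lambda=\frac1{r+1}.$$

Then $\|u(x)\|_\infty\le1$ for every $x$, and $\lambda r=1-\lambda$. The functions $\tilde F_j$ need not be convex or come from any database. Define $P'$ and $\tilde P$ from $F'$ and $\tilde F$ in the same way as $P$. Let $Z,Z',\tilde Z$ denote the volumes of $P,P',\tilde P$.

The first claim says that the three inputs satisfy an approximate convexity inequality.

**Claim 3.4.** *For all $x,y\in K$ and $j\in[J]$,*

$$F_j(\lambda x+(1-\lambda)y)\le\lambda\tilde F_j(x)+(1-\lambda)F'_j(y)+\beta r.$$

*Proof of Claim 3.4.* Write $f=f(\cdot;D)$, $z=\lambda x+(1-\lambda)y$ and $d=\|x-y\|$. By convexity of $f_i$ and the identity $\lambda r=1-\lambda$,

$$f_i(z)\le\lambda(f_i-rh_i)(x)+(1-\lambda)(f_i+h_i)(y)+(1-\lambda)\big(h_i(x)-h_i(y)\big).$$

The last term is at most $(1-\lambda)d$. The function $S(a)=\beta^{-1}\ln\sum_{i\in G_j}e^{\beta a_i}$ is convex and monotone, and it satisfies $S(a+c\mathbf 1)=S(a)+c$. Hence

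$$S(f(z))\le\lambda S\big(f(x)-rh(x)\big)+(1-\lambda)S\big(f(y)+h(y)\big)+(1-\lambda)d.\tag{5}$$

Let $\varphi(s)=S(f(x)+sh(x))$. Its second derivative is $\beta$ times the variance of a random variable with values in $[-1,1]$, so $\varphi''\le\beta$. Taylor's theorem gives

$$\varphi(-r)+r\varphi(1)-(r+1)\varphi(0)\le\beta r(r+1)/2.$$

Since $\varphi(1)-\varphi(0)=u_j(x)$, this means that

$$\lambda S\big(f(x)-rh(x)\big)\le\lambda\big(S(f(x))-ru_j(x)\big)+\beta r/2.\tag{6}$$

Substitute (6) into (5), and add $1/\beta$ times the first inequality of Assumption 3.1. The result is

$$F_j(z)\le\lambda\tilde F_j(x)+(1-\lambda)F_j'(y)+\frac{\beta r}2+(1-\lambda)\left(d-\frac{\lambda d^2}{2\beta}\right).$$

The last term is at most $(1-\lambda)\beta/(2\lambda)=\beta r/2$. ∎

The second claim turns this into an inequality between normalizing constants.

**Claim 3.5.** *For all $\eta\in[-6T,0]^J$ and $v\in\mathbb R^J$,*

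$$\tilde Z(\eta-rv)\,Z'(\eta+v)^r\le e^{2\ell}Z(\eta)^{r+1}.$$

*Proof of Claim 3.5.* We may assume that the left side is positive. Since $\lambda(\eta-rv)+(1-\lambda)(\eta+v)=\eta$, Claim 3.4 gives

$$\lambda\tilde P(\eta-rv)+(1-\lambda)P'(\eta+v)\subseteq P(\eta+\beta r\mathbf 1).$$

The Brunn–Minkowski inequality states that $\mathrm{vol}(\lambda X+(1-\lambda)Y)\ge\mathrm{vol}(X)^\lambda\,\mathrm{vol}(Y)^{1-\lambda}$ for nonempty compact sets $X,Y$. Therefore

$$\tilde Z(\eta-rv)\,Z'(\eta+v)^r\le Z(\eta+\beta r\mathbf 1)^{r+1}.$$

By (4) and the convexity of each $F_j$, the map $x\mapsto x^\circ+\frac T{T+\beta r}(x-x^\circ)$ sends $P(\eta+\beta r\mathbf 1)$ into $P(\eta)$. Hence

$$Z(\eta+\beta r\mathbf 1)\le(1+\beta r/T)^nZ(\eta)\le e^{n\beta r/T}Z(\eta).$$

Finally, $n\beta r(r+1)/T\le2n\Lambda\kappa^2\le2\ell$. ∎

We now prove that the outputs are close even if the sampler also releases $s=\eta-F(x)$. The map $(x,\eta)\mapsto(x,s)$ preserves volume. On $D$, the pair $(x,s)\in K\times[0,\infty)^J$ therefore has density

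$$p(x,s)=\frac{\rho(F(x)+s)}{Z(F(x)+s)}.$$

Define $p'$ and $\tilde p$ by the same formula, using $(F',Z')$ and $(\tilde F,\tilde Z)$. A ratio with denominator zero is taken to be zero. Then $p'$ is the density on $D'$. Substituting $a=\tilde F(x)+s$ shows that

$$\int\tilde p=\int\rho(a)\,\mathbb 1[\tilde Z(a)>0]\,da\le1.$$

The same substitution shows that the set of pairs with $\tilde Z(\tilde F(x)+s)=0$ has measure $\int\tilde Z(a)\,\mathbb 1[\tilde Z(a)=0]\,da=0$.

Draw $(x,s)$ from $p$, and put $\eta=F(x)+s$ and $v=u(x)$. Then $\eta\sim\rho$, and

$$F'(x)+s=\eta+v,\qquad\tilde F(x)+s=\eta-rv.$$

By Lemma 3.2 and Markov's inequality, with probability at least $1-3\delta$ we have (3), $\tilde Z(\eta-rv)>0$, and $\tilde p(x,s)\le e^\ell p(x,s)$. Inequality (3) holds for all shifts at once, so it applies to $v$ even though $v$ depends on $\eta$. It also forces $\rho(\eta+v)>0$, and hence $Z'(\eta+v)>0$. On this event, (3) and Claim 3.5 give

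$$p^{r+1}=\frac{\rho(\eta)^{r+1}}{Z(\eta)^{r+1}}\le e^{(C_1+2)\ell}\,\tilde p\,(p')^r\le e^{(C_1+3)\ell}\,p\,(p')^r.$$

By the choice of $r$, this says that $p\le e^\epsilon p'$. Thus $\int_Vp\le e^\epsilon\int_Vp'+3\delta$ for every $V$. Exchanging $D$ and $D'$ completes the proof. ∎

We next account for the objective. We privately choose a level $\gamma$ and run the sampler on $\{x\in K:g(x)\ge\gamma\}$. The optimal value can have arbitrarily large sensitivity, so we choose $\gamma$ by the slack that it leaves. The following lemma is proved in Appendix A.

**Lemma 3.6.** *Let $\mu_1(D)\ge\dots\ge\mu_N(D)$ be real numbers, each of sensitivity at most 1, and let $a\in\mathbb R$. For some $W=O((\ell+\ln\ln(N+2))/\epsilon)$, there is an $(\epsilon,9\delta)$-DP mechanism whose output $k\in\{0,\dots,N\}$ always satisfies both of the following:*

1. *$k=0$ or $\mu_k(D)>a$;*
2. *$k=N$ or $\mu_{k+1}(D)<a+W$.*

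**Theorem 3.7.** *Suppose Assumption 3.1 holds, and let $\Gamma\subset[-\infty,\infty]$ be a public set of at most $N$ levels. Let*

$$t=C\left(\tau+\frac\Delta\epsilon\ln\ln(N+2)\right),$$

*where $C$ is a sufficiently large absolute constant. There is an $(\epsilon,\delta)$-DP mechanism for which the following hold with probability 1.*

1. *The output is $\bot$ or a feasible point of (1).*
2. *If $\gamma\in\Gamma$ and some point with slack $t$ has value at least $\gamma$, then the output is a point of value at least $\gamma$.*

*Proof.* The sampler needs slack $8T=O((\ell+\sqrt{n\Lambda\ell})/\epsilon)$. The exponential mechanism gives an alternative that needs slack $4(n+\ell)/\epsilon$ (Lemma A.1). We use whichever needs less, and we call that slack $t_0$. Thus $t_0=O(\tau)$.

List the levels as $\gamma_1<\gamma_2<\cdots$, and let $K_k=\{x\in K:g(x)\ge\gamma_k\}$. Discard the levels for which $K_k$ is empty, and output $\bot$ if none remain. The numbers

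$$\mu_k(D)=\max_{x\in K_k}\min_{i\in[m]}\big(-f_i(x;D)\big)$$

are nonincreasing in $k$ and have sensitivity at most 1. Choose $k$ by Lemma 3.6 with $a=t_0+1$. If $k=0$, output $\bot$. Otherwise, sample with $K_k$ in place of $K$.

If $k\ge1$ can be chosen on one of two neighbors, then $\mu_k>t_0$ on both. Feasibility and $(2\epsilon,13\delta)$-DP now follow from Theorem 3.3, Lemma A.1 and (P1).

Choose $C$ so that $t\ge a+W$. If some point of $K_j$ has slack $t$, then $\mu_j\ge a+W$, which forces $k\ge j$. The output then lies in $K_k\subseteq K_j$. ∎

When the constraints are described by finitely many parameters, a suitable set of levels can itself be found privately. This gives an exact comparison with the tightened program. The proof is in Appendix A.

**Corollary 3.8.** *In addition to Assumption 3.1, suppose that $f_i(x;D)=\phi_i(x;\theta(D))$, where $\theta(D)\in\mathbb R^d$ has $\ell_\infty$-sensitivity at most $\Delta$. Suppose that the functions $\phi_i$ are public and continuous, with $|\phi_i(x;\theta)-\phi_i(x;\theta')|\le\|\theta-\theta'\|_1$ for $x\in K$. Then there is an $(\epsilon,\delta)$-DP mechanism with margin $O(\tau+\Delta\ln(2d)/\epsilon)$.*

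*The same holds for an unbounded closed convex $K$, provided that $g$ attains its maximum on every nonempty set $\{x\in K:\phi_i(x;\theta)\le-s\text{ for all }i\}$.*

If $n\le m\le2^n$ and $d\le m(n+1)$, the extra term is absorbed into $O(\tau)$, because

$$\ln(2d)\le\ln(m/n)+\ln(2n(n+1))\le\min\{n,\sqrt{n\Lambda}\}+O(\sqrt n).\tag{7}$$

Taking $K=\mathbb R^n$, $\theta=b$ and $R=0$ proves Theorem 1.1.

We give three further applications. In the first two, $2\le n\le m\le2^n$.

**Example 3.9 (Private constraint matrix).** Consider $\max\{c\cdot x:A(D)x\le b(D)\}$, where $c\ne0$ and the program is never unbounded. Suppose each row $(a_i,b_i)$ has $\ell_q$-sensitivity $\Delta$, where $q\in\{2,\infty\}$. Let $q^*$ be the dual exponent. We homogenize the program by setting

$$K=\{(z,z_0):\|(z,z_0)\|_{q^*}\le1,\ z_0\ge0\},\qquad f_i=a_i\cdot z-b_iz_0,\qquad g=c\cdot z/z_0.$$

When $z_0=0$, let $g=\infty$ if $c\cdot z\ge0$ and $g=-\infty$ otherwise. The superlevel sets of $g$ are then closed and convex.

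Assumption 3.1 holds for the $\ell_{q^*}$-norm. For $q=2$, take $\omega=\frac12\|\cdot\|_2^2$ and $R=\frac12$. For $q=\infty$, take $\omega=\frac{e^2}{2(p-1)}\|\cdot\|_p^2$ with $p=1+1/\ln(n+1)$, so that $R=O(\ln n)$. This uses the bound $\|\cdot\|_1\le e\|\cdot\|_p$ on $\mathbb R^{n+1}$, and the fact that $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ for $1<p\le2$ (Ball et al., 1994).

Apply Corollary 3.8 with $\theta=(A,b)$. The level $\infty$ is never chosen. It would require a $z$ with $Az<0$ and $c\cdot z\ge0$, and a small perturbation of $z$ would show that the program is unbounded. Every other superlevel set has nonempty interior, and the output has a density on it. Thus $z_0>0$ with probability 1, and we release the feasible point $z/z_0$. It is at least as good as every $x$ that satisfies

$$a_i\cdot x+t\,\|(x,1)\|_{q^*}\le b_i\qquad\text{for all }i,\tag{8}$$

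because $(x,1)/\|(x,1)\|_{q^*}$ then has slack $t$. Condition (8) says exactly that $x$ stays feasible when each row moves by at most $t$ in $\ell_q$-norm. By (7), we have $t=O(\tau_0)$ for $q=2$, and $t=O\big(\frac\Delta\epsilon(\ell+\min\{n,\sqrt{n\ell\ln m}\})\big)$ for $q=\infty$.

**Example 3.10 (Regression and query release).** Apply Theorem 1.1 to the problem of maximizing $-x_0$ subject to $\pm(Ax-b(D))\le x_0\mathbf 1$. With probability 1, the output satisfies

$$\|Ax-b(D)\|_\infty\le\min_y\|Ay-b(D)\|_\infty+O(\tau_0).$$

If $b(D)$ is a vector of query answers that always lies in the column space of $A$, the minimum is zero. With $A=I$, we answer $m$ arbitrary queries of sensitivity $\Delta$ with error always $O(\Delta(\sqrt{m\ell}+\ell)/\epsilon)$.

**Example 3.11 (Worst-group risk).** Let $L_1,\dots,L_m$ each be a sum over the records of convex, 1-Lipschitz losses from the Euclidean unit ball to $[0,1]$. The value $\min_x\max_iL_i(x)$ has sensitivity 1, so truncated Laplace noise gives an overestimate $v$ with error $O(\ell/\epsilon)$. Apply Theorem 3.7 to the constraints $L_i\le v+t$, with $\Gamma=\{-\infty\}$ and $R=\frac12$. The excess of $\max_iL_i$ over its minimum is always $O(\tau_0)$.

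**Running time.** In the usual real-number oracle model, the mechanism of Theorem 3.7 solves $O(\ln(N+1))$ non-private convex programs. It then draws $\eta$ using one-dimensional sampling, and draws one point from a log-concave density on the feasible region. The last step can be done to total variation distance $\delta$ in time polynomial in $n$, $m$, $\ell$ and the logarithm of the ratio of known outer and inner radii (Lovász and Vempala, 2006). The approximate sample is still feasible, and by (P2) the privacy cost is $4\delta$. Using $2^H$ equally spaced levels loses a fraction $O(2^{-H})$ of the objective's range and adds $O(\Delta\ln(2H)/\epsilon)$ to the margin. Corollary 3.8 removes this loss by enumerating an exponentially large grid.

We now turn to the lower bound. It holds even if the mechanism has to meet the benchmark only with probability $2/3$.

**Theorem 3.12.** *Let $2\le n\le m$ and $\delta\le\epsilon^2/100$. There are a finite domain $\mathcal X$, a matrix $A\in\{-1,0,1\}^{m\times n}$, a linear objective $g$ and a map $b(\cdot)$ with the following properties.*

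1. *Each record contributes $\pm\Delta$ to each entry of $b(D)$, and every tightened program is feasible and bounded.*
2. *Suppose an $(\epsilon,\delta)$-DP mechanism never outputs an infeasible point. Suppose also that on every database it outputs a point of value at least $\mathrm{OPT}_t(D)$ with probability at least $2/3$. Then $t=\Omega(\tau_0)$.*

*Proof sketch.* The program asks for a $B\times k$ matrix whose rows are all close in $\ell_1$-norm to those of a matrix of signed counts. This takes $Bk+1$ variables and $B2^k$ constraints, so we can afford $k\approx\log(m/n)$ and $B\approx n/k$. Each record adds a sign vector $z$ to one column. Margin $t$ implies that some column is estimated with typical error $O(t/k)$ per entry.

Now add about $\ell/\epsilon$ copies of a random record to that column, and test the correlation of the output with $z$. If $t/k\ll\sqrt{B\ell}/\epsilon$, the test detects the copies with a smaller false-positive rate than group privacy allows. Hence $t\gtrsim\sqrt{nk\ell}/\epsilon$. The full proof is in Appendix A. ∎

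The lower bound also applies to the benchmark (8). Since $\mathcal X$ is finite, we can rescale the variables so that every program tightened by $2t$ has an optimal point with $\|x\|_1\le1$. These points satisfy (8). The radius in Example 3.9 is therefore optimal for $q=2$, and also for $q=\infty$ when $m\ge n^{1.01}$.

## 4 Conclusions

We determined, up to an absolute constant, how far hard constraints must be tightened in the worst case for the solution to be private. The margin grows like the square root of the number of variables, and the number of constraints enters only through $\sqrt{\ln(e+m/n)}$. Making the matrix private, with Euclidean row sensitivity, costs only a constant factor more. For entrywise sensitivity and $m$ close to $n$, our bounds differ by a factor of up to $O(\sqrt{\ln n})$, and we leave this gap open. It would also be useful to find a version of the sampler with practical constants.

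## A Omitted proofs from Section 3

**Proof of Lemma 3.2.** We use only that $r\ge1$, $\kappa\le1$ and $J\kappa^2\le\ell$. For real $a$, let

$$q(a)=(1-a^2)_+,\qquad w(a)=\kappa^4+q(a)^4,\qquad M(a)=\max\{\kappa,q(a)\}.$$

Then $M\le1$ and $M^4\le w\le2M^4$. Draw $y\in[-3,3]^J$ from the density

$$\rho_0(y)\propto e^{-6\ell(\|y\|_\infty-1)_+}\prod_{j=1}^Jw(y_j),$$

and let $\rho$ be the density of $\eta=T(y-3\mathbf 1)$. The first factor of $\rho_0$ is a mixture of indicators of cubes. We can therefore draw $y$ by choosing a radius and then $J$ independent coordinates.

We first show that, with probability at least $1-2\delta$,

$$\|y\|_\infty\le2\qquad\text{and}\qquad X:=\sum_j\frac{\kappa^2}{M(y_j)^2}\le32\ell.\tag{9}$$

Let $\pi$ be the product density on $[-3,3]^J$ proportional to $\prod_jw(y_j)$. We have $\int_{-1}^1w\ge\int_{-1}^1q^4=256/315>0.8$, while the rest of $[-3,3]$ contributes $4\kappa^4$. Hence

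$$\Pr_\pi[\|y\|_\infty\le1]\ge(1+5\kappa^4)^{-J}\ge e^{-5\ell}.$$

It follows that

$$\rho_0(y)\le e^{5\ell}\,e^{-6\ell(\|y\|_\infty-1)_+}\,\pi(y).\tag{10}$$

In particular, $\Pr_{\rho_0}[\|y\|_\infty>2]\le e^{-\ell}$.

Under $\pi$, the summands of $X$ are independent and lie in $[0,1]$. Each has mean at most $\kappa^2\big(\int_{-3}^32M^2\big)/0.8\le15\kappa^2$. Since $e^a\le1+(e-1)a$ on $[0,1]$,

$$\mathbb E_\pi e^X\le e^{15(e-1)J\kappa^2}\le e^{26\ell}.$$

By (10) and Markov's inequality, $\Pr_{\rho_0}[X>32\ell]\le e^{(5+26-32)\ell}=\delta$. This proves (9).

We now show that (9) implies (3). The function $\psi=-\ln w$ is twice continuously differentiable. From $w'=-8aq^3$ and $w''\ge-8q^3$, we get

$$\psi''=\left(\frac{w'}w\right)^2-\frac{w''}w\le\frac{64}{M^2}+\frac8M\le\frac{72}{M^2}.$$

The function $M$ is 2-Lipschitz and at least $\kappa$. Thus $|a-y_j|\le\kappa$ implies that $M(y_j)\le3M(a)$, and so $\psi''(a)\le648/M(y_j)^2$. For $|v_j|\le1$, Taylor's theorem gives

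$$\psi(y_j-\kappa v_j)+r\psi(y_j+\kappa v_j/r)-(r+1)\psi(y_j)\le\frac{324}{M(y_j)^2}\left(\kappa^2+\frac{\kappa^2}r\right)\le\frac{648\,\kappa^2}{M(y_j)^2}.$$

The remaining term $6\ell(\|y\|_\infty-1)_+$ of $-\ln\rho_0$ is $6\ell$-Lipschitz in the $\ell_\infty$-norm. It contributes at most $6\ell(\kappa+r\cdot\kappa/r)\le12\ell$ to the same combination. Under (9), both shifted points lie in $[-3,3]^J$, and

$$\ln\frac{\rho_0(y)^{r+1}}{\rho_0(y-\kappa v)\,\rho_0(y+\kappa v/r)^r}\le648X+12\ell\le C_1\ell.$$

Since $T\kappa=r$, this is (3). ∎

The next lemma is the usual analysis of the exponential mechanism for a convex score. We include it for completeness.

**Lemma A.1.** *Let $\Phi=\max_if_i(\cdot;D)$. Sample from the density proportional to $e^{-\epsilon\Phi/2}$ on $\{x\in K:\Phi(x)\le0\}$. If two neighbors each admit a point with slack $4(n+\ell)/\epsilon$, then their outputs are $(\epsilon,4\delta)$-close.*

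*Proof.* Sampling on all of $K$ is $(\epsilon,0)$-DP by (P3). Let $x^*$ minimize $\Phi$, and let $Q=\epsilon(\Phi-\Phi(x^*))/2$. Convexity gives $Q((x+x^*)/2)\le Q(x)/2$, so $\int_Ke^{-Q/2}\le2^n\int_Ke^{-Q}$. The unrestricted sample therefore satisfies $\mathbb Ee^{Q/2}\le2^n$, and $\Pr[Q>2(n+\ell)]\le\delta$. Hence it has $\Phi>0$ with probability at most $\delta$. The lemma follows from (P2). ∎

**Proof of Lemma 3.6.** Let $H=\lceil\log_2(N+1)\rceil$ and $W=64(\ell+\ln(H+3))/\epsilon$. Define the nonincreasing sequence

$$\nu_0=W,\qquad\nu_k=\min\{W,(\mu_k-a)_+\}\quad(1\le k\le N),\qquad\nu_k=0\quad(N<k\le2^H).$$

Call $k$ *valid* if $\nu_k>0$ and $\nu_{k+1}<W$. A valid index has both required properties. The last index $k^*$ with $\nu_{k^*}\ge W/2$ is valid.

For each depth $j\in\{0,\dots,H\}$, split $[0,2^H]$ into $2^j$ equal intervals, and give $[u,v]$ the weight $\nu_u-\nu_v$. Let $I_j$ be the interval at depth $j$ that contains $[k^*,k^*+1]$. No other interval at that depth can have weight above $W/2$.

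Let $c_j$ be the larger of $W/2$ and the weight of $I_j$, and let $c_{H+1}=W/2$. Equivalently, $c_j$ is the maximum of $W/2$ and all the weights at depth $j$. It therefore has sensitivity at most 2. A binary search for $k^*$ computes all these numbers. The mechanism has two steps.

1. Choose $j\in\{0,\dots,H\}$ by the exponential mechanism with parameter $\epsilon/2$ and score $\min\{c_j-3W/4,\ 3W/4-c_{j+1}\}$.
2. If $j=H$, return the left endpoint of $I_j$. Otherwise, choose $k$ among the two endpoints and the midpoint of $I_j$, by the exponential mechanism with parameter $\epsilon/2$ and score $\min\{\nu_k,W-\nu_k\}$.

Since $c_0=W$, there is a last $j$ with $c_j\ge3W/4$, and its score is nonnegative. By (P3), with probability at least $1-\delta$ the chosen depth satisfies

$$c_j\ge5W/8\qquad\text{and}\qquad c_{j+1}\le7W/8.\tag{11}$$

If (11) holds on $D$, then the interval $I_j$ has weight at least $5W/8-2>W/2$ on any neighbor. The two databases then use the same interval in the second step. The mechanism is therefore $(\epsilon,\delta)$-DP.

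For correctness, assume (11). If $j=H$, the output is $k^*$. Otherwise write $I_j=[u,v]$, so that $\nu_u\ge5W/8$ and $\nu_v\le3W/8$. Suppose that all three candidates score below $W/16$. Then $\nu_u>15W/16$ and $\nu_v<W/16$, and the value at the midpoint is above $15W/16$ or below $W/16$. One half of $I_j$ then has weight above $7W/8$, which contradicts (11).

Some candidate therefore scores at least $W/16$. By (P3), the chosen candidate has positive score with probability at least $1-\delta$, and it is then valid.

Overall, the output is invalid with probability at most $2\delta$. We replace an invalid output by $k^*$. By (P2), the resulting mechanism is $(\epsilon,9\delta)$-DP. ∎

**Proof of Corollary 3.8.** Let $\sigma=\ell/\epsilon$. Muñoz Medina et al. (2021) prove that a vector in $\mathbb R^d$ of $\ell_1$-sensitivity $\Delta_1$ can be released under $(\epsilon,\delta)$-DP with $\ell_\infty$-error always at most $\frac{\Delta_1}\epsilon\ln\big(\frac{d(e^\epsilon-1)}\delta+1\big)$. With $\Delta_1=d$, this gives an estimate $\hat\theta$ such that

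$$\|\hat\theta-\theta(D)\|_\infty\le\frac d\epsilon\ln\frac{3d}\delta\le3d^2\sigma.$$

Let $\mathcal G$ be the set of points of $(\sigma/d)\mathbb Z^d$ within $\ell_\infty$-distance $4d^2\sigma$ of $\hat\theta$. It has at most $N=(8d^3+1)^d$ elements, and it contains a point $\bar\theta$ with $\|\bar\theta-\theta(D)\|_1\le\sigma$. Let $t_1=O(\tau+\ln(2d)/\epsilon)$ be the value of $t$ in Theorem 3.7 for this $N$.

For each $\theta\in\mathcal G$, let $x_\theta$ maximize $g$ over the points $x\in K$ with $\phi_i(x;\theta)\le-t_1-\sigma$ for all $i$, if there are any. Let $\Gamma$ be the set of values $g(x_\theta)$, and output $\bot$ if it is empty. If $K$ is unbounded, replace it by the convex hull of the points $x_\theta$. These choices depend on the data only through $\hat\theta$. Now run the mechanism of Theorem 3.7. It never outputs an infeasible point, and privacy follows from (P1).

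Suppose $x^\circ$ has slack $t_1+2\sigma$ on $D$. Then it has slack $t_1+\sigma$ for the parameter $\bar\theta$. Hence $x_{\bar\theta}$ exists and $g(x_{\bar\theta})\ge g(x^\circ)$. In turn, $x_{\bar\theta}$ has slack $t_1$ on $D$, and its value belongs to $\Gamma$. By Theorem 3.7, the output has value at least $g(x_{\bar\theta})\ge g(x^\circ)$. ∎

**Proof of Theorem 3.12.** The assumption on $\delta$ gives $\ell>4.6$. In this proof, let $r=\lfloor\ell/(4\epsilon)\rfloor$, so that $r\ge1$ and $r\ge\ell/(8\epsilon)$. Let $\mathcal M$ be the mechanism. If $D^+$ and $D$ differ in $r$ records, then applying the definition of privacy $r$ times gives

$$\Pr[\mathcal M(D^+)\in V]\le e^{\ell/4}\Pr[\mathcal M(D)\in V]+\tfrac1{30}.\tag{12}$$

Here we used $\delta\sum_{j<r}e^{j\epsilon}\le\delta^{3/4}/\epsilon\le\delta^{1/4}/10<1/30$.

*The instance.* Let $B$ and $k$ be positive integers with $Bk+1\le n$ and $B2^k\le m$, to be chosen below. A *type* is a pair $(i,z)\in[k]\times\{\pm1\}^B$. The domain $\mathcal X$ contains $31r$ records of each type. Let $Q(D)$ be the $B\times k$ matrix whose $i$th column is the sum of $z$ over all records in $D$ with a type of the form $(i,z)$.

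The variables are a $B\times k$ matrix $X$ and a scalar $x_0$. Writing $X_j$ and $Q_j$ for the rows, the program is

$$\text{maximize }-x_0\quad\text{subject to}\quad\sigma\cdot X_j-x_0\le\sigma\cdot Q_j(D)\quad\text{for all }j\in[B],\ \sigma\in\{\pm1\}^k.$$

We pad it with unused variables and repeated constraints. Each record contributes $\pm1$ to every right-hand side. Feasibility means that $\max_j\|X_j-Q_j(D)\|_1\le x_0$, and $\mathrm{OPT}_t(D)=-t$. On every database, with probability at least $2/3$, the output therefore satisfies

$$\max_j\|X_j-Q_j(D)\|_1\le x_0\le t.\tag{13}$$

*Case 1: $n<144\ell$.* Take $B=k=1$. Let $D$ be empty, and let $D^+$ consist of $r$ records of type $(1,+1)$. If $2t<r$, then every output that satisfies (13) for $D^+$ is infeasible for $D$. Inequality (12) would then give $2/3\le1/30$. Hence $t\ge r/2\ge\ell/(16\epsilon)$. This suffices, because $\tau_0\le145\ell/\epsilon$ in this case.

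*Case 2: $n\ge144\ell$.* Take

$$k=\left\lfloor\min\left\{\log_2\frac{2m}n,\ \frac n{144\ell}\right\}\right\rfloor\ge1,\qquad B=\left\lfloor\frac n{2k}\right\rfloor\ge\frac n{4k}\ge36\ell.$$

Then $Bk\le n/2\le n-1$ and $B2^k\le m$, as required.

Form a random database $D$ as follows. For each type independently, choose a uniform count in $\{1,\dots,30r\}$ and include that many of its records, in a fixed order. Let $X(D)$ be the matrix that the mechanism outputs, with $X(D)=0$ if it outputs $\bot$.

When (13) holds, at least half of the columns of $X(D)-Q(D)$ have $\ell_1$-norm at most $2Bt/k$. So there is a fixed $i$ for which the $i$th column $\zeta\in\mathbb R^B$ of $X(D)-Q(D)$ satisfies

$$\Pr\big[\|\zeta\|_1\le2Bt/k\big]\ge1/3.\tag{14}$$

Fix $z\in\{\pm1\}^B$, and let $D^+$ be $D$ with the next $r$ records of type $(i,z)$ added. The distributions of $D^+$ and $D$ are at total variation distance $1/30$. The $i$th column of $X(D^+)-Q(D)$ equals the $i$th column of $X(D^+)-Q(D^+)$ plus $rz$. Its distribution is therefore within $1/30$ of that of $\zeta+rz$. Applying (12) conditionally on $D$ and averaging, we obtain for every measurable $V\subseteq\mathbb R^B$

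$$\Pr[\zeta+rz\in V]\le e^{\ell/4}\Pr[\zeta\in V]+\tfrac1{15}.\tag{15}$$

Let $U=8t/k+r$, let $\mathrm{clip}$ denote projection onto $[-U,U]$, and set

$$V_z=\Big\{v\in\mathbb R^B:\sum_jz_j\,\mathrm{clip}(v_j)\ge rB/2\Big\},\qquad\chi=r^2B/U^2.$$

Fix $\zeta$ and let $z$ be uniformly random. The terms $z_j\,\mathrm{clip}(\zeta_j)$ are independent, centered and bounded by $U$. Hoeffding's inequality gives $\Pr_z[\zeta\in V_z]\le e^{-\chi/8}$.

The terms $z_j\,\mathrm{clip}(\zeta_j+rz_j)$ are also independent and bounded by $U$. The $j$th has mean $\frac12\big(\mathrm{clip}(\zeta_j+r)-\mathrm{clip}(\zeta_j-r)\big)$. This mean is always nonnegative, and it equals $r$ when $|\zeta_j|\le8t/k$. On the event in (14), that holds for at least $3B/4$ indices $j$. Hoeffding's inequality then gives $\Pr_z[\zeta+rz\in V_z]\ge1-e^{-\chi/32}$.

Averaging (15) over $z$, with $V=V_z$, we conclude that

$$\tfrac13\big(1-e^{-\chi/32}\big)\le e^{\ell/4-\chi/8}+\tfrac1{15}.$$

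If $\chi\ge9\ell$, the left side exceeds $0.2$ and the right side is below $0.1$. Thus $\chi<9\ell$, which means that

$$U>\frac r3\sqrt{B/\ell}\ge2r.$$

Consequently $8t/k=U-r>U/2$, and

$$t>\frac{kr}{48}\sqrt{\frac B\ell}\ge\frac{k\sqrt{B\ell}}{384\,\epsilon}\ge\frac{\sqrt{nk\ell}}{768\,\epsilon}.$$

By the choice of $k$, we have $\sqrt{nk\ell}=\Omega\big(\min\{n,\sqrt{n\ell\ln(e+m/n)}\}\big)$. We also have $\sqrt{nk\ell}\ge12\ell$. Therefore $t=\Omega(\tau_0)$. ∎
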